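\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hp}{\mathcal{H}_p}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Non-linear classifiers learn the clean Bayes rule\\ under arbitrarily strong adversarial training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the adversary can move every input onto every other input, adversarial training drives the model to a constant, and learning is expected to fail.
Hayes (2020) noticed that a linear classifier on Gaussian data can learn nonetheless, and presented this as a peculiarity of that setting.
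We prove that neither linearity nor Gaussianity is needed.
Consider normalized inputs in a hemisphere, with almost everywhere continuous class densities and no restriction on label noise, and an exact Euclidean adversary with any budget $\epsilon\geq2$.
Train a polynomial kernel machine of degree $p$, or a wide two-layer network with activation $t^p$, by plain stochastic gradient descent from a random initialization.
As $p$ grows, the clean error of the last iterate converges to the Bayes error rate, although no training input is ever classified with positive margin.
A degree of order $\epsilon\log^3\epsilon$ suffices as $\epsilon\to\infty$.
The effect is also present in the loss itself, where we find its exact threshold: for non-degenerate data, a uniformly random near-minimizer of the robust loss is asymptotically Bayes optimal if and only if $p/\epsilon\to\infty$.
\end{abstract}

\section{Introduction \& background}
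\label{sec:intro}

In binary classification, a score function $f_\theta:\R^d\to\R$ predicts the label $y\in\{\pm1\}$ of an input $x$ by $\sign f_\theta(x)$, and a loss $\ell$ is charged on the margin $yf_\theta(x)$.
Adversarial training \citep{madry} with perturbation budget $\epsilon$ minimizes the robust loss
\begin{align}
\E\max_{|\delta|\leq\epsilon}\ell\big(yf_\theta(x+\delta)\big). \label{eq:robust}
\end{align}
Here $|\cdot|$ is the Euclidean norm.
We study the simplest algorithm for this problem.
At step $k$ it draws a fresh example $(x^k,y^k)$, takes any measurably chosen maximizer $\delta^k$ of the inner problem, and sets
\begin{align}
\theta^{k+1}=\theta^k-\eta\,\nabla_\theta\,\ell\big(y^kf_{\theta}(x^k+\delta^k)\big)\big|_{\theta=\theta^k}. \label{eq:sgd}
\end{align}

For a linear classifier and a large budget, (\ref{eq:robust}) is minimized at $\theta=0$.
\citet{hayes} observed that this does not settle what is learned, because a prediction depends only on a sign.
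For two Gaussian classes and an $\ell_\infty$ adversary, he showed that the expected-gradient recursion oscillates around zero and visits the correct side more often than the wrong side, whatever the budget.
A ResNet on CIFAR-10 stayed at chance under the largest budgets, and he concluded that the property does not transfer beyond the simple model.
This leaves a basic question.
Can adversarial training solve a general classification problem when the adversary is arbitrarily strong?
We answer it in the following setting.

\vspace{0.3cm}
\noindent\textbf{Data model.}
Fix $d\geq2$, and let $S\subset\R^d$ be the unit sphere with uniform probability measure $\sigma$.
The input $x$ lies in $S$, and $z=yx$ has a density $q$ with respect to $\sigma$ that is continuous almost everywhere.
Since our classifiers are odd functions, we assume that some Bayes classifier is odd.
This is automatic if the inputs lie in an open hemisphere.
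Thus every problem on $\R^{d-1}$ with almost everywhere continuous class densities is covered, after appending a constant coordinate and normalizing.
The normalized Gaussian model of \citet{hayes} is covered too.
We always take $\epsilon\geq2$, which is the diameter of $S$.

\vspace{0.3cm}
\noindent\textbf{Hypothesis model.}
For odd $p$, let $\Hp$ be the space of homogeneous polynomials of degree $p$ on $\R^d$, so that $p=1$ gives linear classifiers.
We set $f_\theta(x)=h_\theta(x/(1+\epsilon))$ with $h_\theta\in\Hp$; the division only rescales the output.
We consider two parametrizations.
\begin{itemize}
\item The \emph{kernel machine} $h_\theta(x)=\inp{\theta}{x^{\otimes p}}$, initialized with independent $\mathcal N(0,1)$ entries.
\item The \emph{network} $h_\theta(x)=\frac1{p\sqrt m}\sum_{i=1}^ma_i\inp{w_i}{x}^p$, initialized with independent uniform $a_i\in\{\pm1\}$ and $w_i\in S$. Both layers are trained.
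\end{itemize}
The loss $\ell:\R\to\R$ is convex and non-increasing.
It is differentiable at each point of $(-\infty,0]$, its derivative is bounded and Lipschitz there, and $\beta=-\ell'(0)>0$.
The linear, hinge and cross-entropy losses all qualify.
We write $\err(h)=P(\sign h(x)\neq y)$ for the clean error, with $\sign0=1$, and $\err^*$ for the Bayes error rate.

\vspace{0.3cm}
Every perturbation ball contains a neighborhood of the origin.
Hence every non-zero $h\in\Hp$ misclassifies every attacked input, and the unique minimizer of (\ref{eq:robust}) is $h=0$, for every data distribution.

\vspace{0.3cm}
\noindent\textbf{Contributions.}
We prove that the algorithm (\ref{eq:sgd}) learns all the same.
With a small learning rate, the clean error of its last iterate tends to $\err^*$ as $p\to\infty$, for every distribution in the data model and all budgets $2\leq\epsilon\leq p/\log^3p$ (Theorem~\ref{thm:sgd}).
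In particular, every fixed $\epsilon\geq2$ is covered.
The algorithm uses no clean examples, averaging, weight decay or injected noise.
We then remove the algorithm and choose a near-minimizer of (\ref{eq:robust}) uniformly at random.
Its error tends to $\err^*$ whenever $p/\epsilon\to\infty$, and this condition is necessary if $q(z)\neq q(-z)$ almost everywhere (Theorem~\ref{thm:vol}).
The feature of linear classifiers that carries over is therefore homogeneity, and the relevant quantity is the ratio of degree to budget.

\section{Further background}

\citet{liu} proved that zero minimizes the robust loss of a linear model once the budget is large, and observed that deep networks can collapse to constant classifiers.
Our objective collapses in the same way, and we determine the sign of the classifier on its way to zero.
The closest earlier work is that of \citet{hayes}, from which we take the question.
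We know of no earlier guarantee of Bayes optimal clean error for a nonparametric family of distributions at such budgets.

Known guarantees of this kind let the budget shrink.
\citet{bungert} showed that optimal robust classifiers converge to a Bayes classifier as $\epsilon\to0$.
\citet{morris24} and \citet{morris26} obtained uniform convergence and sharp rates by comparing a minimizer with local modifications of it.
We also use local modifications, but apply them to scores that are not minimizers.
\citet{lunk} treat two-layer networks with a related objective, again as $\epsilon\to0$.
Without an adversary, \citet{ji} proved that early-stopped networks are consistent.

At a fixed budget, the usual goal is small \emph{robust} error \citep{li}, which can conflict with clean accuracy \citep{tsipras}.
\citet{meunier} and \citet{frank} showed that near-minimizers of a convex robust loss need not have near-optimal robust error.
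Our classifiers are extreme instances: their robust error is one, while their clean error is optimal.
They do not contradict any trade-off between robustness and accuracy.

Theorem~\ref{thm:vol} follows the idea of explaining generalization through the volume of low-loss solutions \citep{valle,madhow}.
Our proofs borrow Jackson kernels and Peetre's maximal function from harmonic analysis \citep[see][]{dai}, the hole-filling iteration of \citet{widman}, and the tangent kernel of \citet{jacot}.
We also use a bound on the optimality gap of a log-concave sample that is familiar from \citet{kalai}.

\section{A homogeneous classifier has small error if it is positive on good caps}

All limits are taken as $p\to\infty$ along odd integers, and $\epsilon$ may depend on $p$.
Positive constants $c,C$ may depend on $d$, the loss, the distribution and the cap under discussion, but not on $p$, $\epsilon$ or $h$.
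We write $\angle(x,v)$ for geodesic distance, $\norm{\cdot}_\infty$ for the supremum over $S$, $h_-=\max(-h,0)$ and $\check g(z)=g(-z)$.
On $S$, the space $\Hp$ is the span of the spherical harmonics of odd degree at most $p$.
Put
\[
N=\dim\Hp\asymp p^{d-1},\qquad \kappa=p/\epsilon,\qquad \rho=\kappa^{-1/2},\qquad n=\big\lceil\sqrt{p\log p}\,\big\rceil .
\]

For odd $h$ we have $yh(x)=h(z)$.
The best odd classifier is therefore positive where $q>\check q$, and $\err^*=\frac12\int\min(q,\check q)\,d\sigma$.
A non-zero $h\in\Hp$ vanishes only on a null set, so
\begin{align}
\err(h)-\err^*=\int_{\{q>\check q,\;h<0\}}(q-\check q)\,d\sigma . \label{eq:excess}
\end{align}
Let $B_r$ be the closed cap of radius $r$ about a given center.
We call $B_{r_0}$ \emph{good} if there are constants $c_0,C_0>0$ such that $q-\check q\geq c_0$ and $q\leq C_0$ on $B_{3r_0}$.

\begin{prop}
\label{prop:caps}
For each $p$, let $h$ be a random element of $\Hp$.
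If $\E\,\sigma(B_{r_0}\cap\{h\leq0\})\to0$ for every good cap, then $\E\err(h)\to\err^*$.
\end{prop}

\begin{proof}
Every point of $\{q>\check q\}$ at which $q$ and $\check q$ are continuous is the center of a good cap.
If there is no good cap, then $\err^*=1/2$ and every classifier attains it.
Otherwise the hypothesis gives $P(h=0)\to0$.
Finitely many good caps cover $\{q>\check q\}$ up to a set of arbitrarily small $q$-mass, and $q$ is bounded on each of them.
Now apply (\ref{eq:excess}).
\end{proof}

Next we solve the inner maximization.
The adversary can reach every direction, but it reaches furthest in directions close to the input.
Homogeneity turns this into a weight that decays at scale $\rho$.

\begin{prop}
\label{prop:omega}
There is a decreasing $\omega:[0,\pi]\to[e^{-4\kappa},1]$ with $\omega(0)=1$ and the following properties.
Write $\omega(x,v)=\omega(\angle(x,v))$ and $Mg(x)=\sup_{v\in S}\omega(x,v)g(v)$.
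Then for $h\in\Hp$ and $z=yx$,
\[
\min_{|\delta|\leq\epsilon}y\,h\Big(\frac{x+\delta}{1+\epsilon}\Big)=-Mh_-(z).
\]
Moreover, for $0\leq\psi\leq\psi'\leq\pi$,
\begin{align}
e^{-\kappa\psi^2}\leq\omega(\psi)\leq e^{-\kappa\psi^2/5},\qquad
|\omega'(\psi)|\leq2\kappa\,\omega(\psi)\sin\psi,\qquad
\frac{\omega(\psi')}{\omega(\psi)}\leq e^{-\kappa(\cos\psi-\cos\psi')}. \label{eq:omega}
\end{align}
\end{prop}

\begin{proof}
For $v\in S$ and $r\geq0$, we have $|rv-z|\leq\epsilon$ exactly when $r\leq R(\inp zv)$, where $R(t)=t+\sqrt{t^2+\epsilon^2-1}$.
This gives the formula, with $\omega(\psi)=(R(\cos\psi)/(1+\epsilon))^p$.
On $[-1,1]$,
\[
(\log R)'(t)=(t^2+\epsilon^2-1)^{-1/2}\in[1/\epsilon,\,2/\epsilon].
\]
All the bounds follow from this and $\psi^2/5\leq1-\cos\psi\leq\psi^2/2$.
\end{proof}

The excess robust loss, and its version for the linear loss, are thus
\[
L(h)=\int\big(\ell(-Mh_-)-\ell(0)\big)\,q\,d\sigma,\qquad J(h)=\int Mh_-\;q\,d\sigma .
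\]
Both are convex, and $\beta J\leq L\leq CJ$.
The function $J$ is positively homogeneous and $1$-Lipschitz for $\norm\cdot_\infty$.
Since $h$ is odd, $J(h)\geq e^{-4\kappa}\norm h_\infty$.
Finally, the derivative of $t\mapsto\ell(-t)-\beta t$ is at most $Ct$ in absolute value for $t\geq0$, so
\begin{align}
\big|L(h+u)-L(h)-\beta\big(J(h+u)-J(h)\big)\big|\leq C\norm u_\infty\big(J(h)+\norm u_\infty\big). \label{eq:LJ}
\end{align}

\section{A nearly stationary classifier has almost no amplitude of the wrong sign}
\label{sec:stationary}

A small $\rho$ does not by itself explain learning, since $J$ gives no reward for a correct prediction and is still minimized at zero.
The following informal example shows where the preference for the Bayes label comes from.

\begin{example}
Consider a patch in which $70\%$ of the labels are positive.
Suppose that $h$ oscillates there between $-a<0$ and $b>0$, at a scale much finer than $\rho$.
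The adversary sends positive examples to troughs and negative examples to peaks, at average cost $0.7a+0.3b$.
Adding the constant $a$ lowers the cost to $0.3(a+b)$.
Removing the oscillation would lower it further, but needs a high-frequency change.
If only low frequencies are optimized, the whole oscillation moves to the correct side of zero.
\end{example}

In this section we assume $\kappa\to\infty$, fix a good cap $B_{r_0}$, and put
\[
\Delta=\rho\log\kappa\to0,\qquad W(r)=\int_{B_r}Mh_-\,d\sigma .
\]
Note that $W(r)\leq J(h)/c_0$ for $r\leq3r_0$.
Our low frequencies are the span $V\subset\Hp$ of the odd harmonics of degree at most $(d+1)n$.
We build elements of $V$ from the Jackson kernel
\[
F_k(x,v)=\Big(\frac{\sin(k\psi/2)}{k\sin(\psi/2)}\Big)^{2d+2},\qquad\psi=\angle(x,v).
\]
This is a non-negative polynomial in $\inp xv$ of degree at most $(d+1)k$.
It equals $1$ at $\psi=0$, is at least $c$ for $\psi\leq1/k$, and is at most $\min\{1,(\pi/(k\psi))^{2d+2}\}$.
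Consequently,
\begin{align}
\int F_k(x,v)\,\big(k\angle(x,v)\big)^i\,d\sigma(v)\asymp k^{1-d}\qquad(0\leq i\leq d+1). \label{eq:moments}
\end{align}

\begin{prop}
\label{prop:descent}
For large $p$, every $h\in\Hp$ and every $r\in[r_0,2r_0]$, there is $u\in V$ with $\norm u_\infty\leq C\rho^{1-d}W(r+2\Delta)$ and
\[
J(h+u)-J(h)\leq-(C_0+c_0)\,W(r)+(C_0+o(1))\,W(r+2\Delta).
\]
The $o(1)$ is uniform in $h$ and $r$.
\end{prop}

\begin{proof}
Write $W^+=W(r+2\Delta)$ and
\[
b=h_-\mathbf 1_{B_{r+\Delta}},\qquad b^*(x)=\sup_v\,\big(1+\angle(x,v)/\rho\big)^{-d}\,b(v).
\]

\emph{Step 1: bounds on $b$.}
If $\angle(x',v)\leq\rho$, then $b(v)\leq e\,Mh_-(x')$ by (\ref{eq:omega}).
For $v\in B_{r+\Delta}$, all such $x'$ lie in $B_{r+2\Delta}$.
Averaging over them gives
\[
\norm b_\infty\leq C\rho^{1-d}W^+,\qquad
b^*(x)\leq C\rho^{1-d}\int_{B_{r+2\Delta}}\big(1+\angle(x,x')/\rho\big)^{-d}Mh_-(x')\,d\sigma(x').
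\]
As $S$ has dimension $d-1$, it follows that $\int b^*d\sigma\leq CW^+$.
It also follows that $b^*\leq C\rho W^+$ outside $B_{3r_0}$.
Since $\check q\leq C_0$ on $B_{3r_0}$ and $\int\check q\,d\sigma=1$, we get
\begin{align}
\int b^*\check q\,d\sigma\leq CW^+. \label{eq:bstar}
\end{align}

\emph{Step 2: a polynomial envelope of $b$.}
Note that $n\rho\geq\sqrt{\log p}\to\infty$.
Let $s=\sqrt{\rho/n}$, so that $ns\to\infty$ and $s/\rho\to0$.
Let $\Phi$ be $F_n$ normalized to have integral one in either variable, and define
\[
b_s(w)=\sup_{\angle(w,v')\leq s}b(v'),\qquad U(v)=\int\Phi(v,w)\,b_s(w)\,d\sigma(w).
\]
Then $0\leq U\leq\norm b_\infty$.
By (\ref{eq:moments}), $\Phi(v,\cdot)$ has mass $1-o(1)$ within distance $s$ of $v$.
Hence $U\geq(1-o(1))\,b$.

We claim that the envelope costs little more than $b$ itself:
\begin{align}
MU\leq Mb+o(1)\,b^*. \label{eq:MU}
\end{align}
Fix $x,v,w$, and let $t=(\angle(v,w)+s)/\rho$.
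If $\angle(w,v')\leq s$, then $\angle(v,v')\leq t\rho$.
The function $\omega$ is decreasing, and (\ref{eq:omega}) gives $|\omega'(\psi)|\leq C\rho^{-1}(1+\psi/\rho)^{-d}$.
Therefore
\[
\omega(x,v)-\omega(x,v')\leq Ct\big(1+\angle(x,v)/\rho\big)^{-d}\leq Ct(1+t)^d\big(1+\angle(x,v')/\rho\big)^{-d}.
\]
Multiplying by $b(v')$ and taking the supremum over $v'$ yields
\[
\omega(x,v)\,b_s(w)\leq Mb(x)+Ct(1+t)^d\,b^*(x).
\]
By (\ref{eq:moments}), the integral of $t(1+t)^d$ against $\Phi(v,w)\,d\sigma(w)$ is $o(1)$.
This proves (\ref{eq:MU}).

\emph{Step 3: the change in loss.}
Take $u=U-\check U\in V$.
It satisfies the required norm bound by Step 1.
Since $(h+u)_-\leq(h_--U)_++\check U$ and $M$ is monotone and subadditive,
\begin{align}
J(h+u)\leq\int M\big((h_--U)_+\big)\,q\,d\sigma+\int MU\;\check q\,d\sigma. \label{eq:split}
\end{align}

Consider the first integral, and let $x\in B_r$.
For $v\in B_{r+\Delta}$ we have $(h_--U)_+(v)\leq o(1)h_-(v)$.
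For $v\notin B_{r+\Delta}$, move a distance $\Delta/2$ from $x$ along a shortest arc to $v$, and take the cap of radius $\Delta/4$ about the resulting point.
Each $x'$ in this cap lies in $B_{r+\Delta}$ and satisfies $\angle(x',v)\leq\angle(x,v)-\Delta/4$.
The cosines of these two angles differ by at least $2\sin^2(\Delta/8)$, so (\ref{eq:omega}) gives
\[
\omega(x,v)h_-(v)\leq e^{-c\kappa\Delta^2}Mh_-(x').
\]
Averaging over $x'$ bounds the left side by $Ce^{-c\log^2\kappa}\Delta^{1-d}W^+=o(1)W^+$.
Thus $M((h_--U)_+)\leq o(1)(Mh_-+W^+)$ on $B_r$.
Elsewhere it is at most $Mh_-$.
The first integral in (\ref{eq:split}) is therefore at most
\[
J(h)-\int_{B_r}Mh_-\,q\,d\sigma+o(1)W^+.
\]

For the second integral, $Mb\leq Mh_-$ everywhere, and $Mb\leq e^{-\kappa\Delta^2/5}\norm b_\infty\leq o(1)W^+$ outside $B_{r+2\Delta}$.
By (\ref{eq:bstar}) and (\ref{eq:MU}), this integral is at most
\[
\int_{B_{r+2\Delta}}Mh_-\,\check q\,d\sigma+o(1)W^+.
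\]
Adding the two bounds and using the definition of a good cap,
\[
J(h+u)-J(h)\leq-c_0W(r)+C_0\big(W^+-W(r)\big)+o(1)W^+.\qedhere
\]
\end{proof}

If no such $u$ lowers the loss appreciably, then $W$ must grow by a fixed factor across every annulus of width $2\Delta$.
This forces it to be very small on the inner cap.

\begin{prop}
\label{prop:decay}
Let $p$ be large, $h\in\Hp$ and $\Gamma\geq0$.
Suppose that
\begin{align}
J(h+u)\geq J(h)-\Gamma-p^{-d}\norm u_\infty\quad\text{for all $u\in V$ with }\norm u_\infty\leq p^dJ(h). \label{eq:stationary}
\end{align}
Then $\int_{B_{r_0}}h_-\,d\sigma\leq Ce^{-c/\Delta}J(h)+C\Gamma$.
\end{prop}

\begin{proof}
We have $\rho^{1-d}\leq p^{(d-1)/2}$.
So the polynomial $u$ of Proposition~\ref{prop:descent} is admissible in (\ref{eq:stationary}), and $p^{-d}\norm u_\infty\leq o(1)W(r+2\Delta)$.
Hence, for all $r\in[r_0,2r_0]$,
\[
W(r)\leq\vartheta\,W(r+2\Delta)+C\Gamma,\qquad\vartheta=\frac{C_0+c_0/2}{C_0+c_0}<1.
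\]
Iterate this $\lfloor r_0/(2\Delta)\rfloor$ times from $r=r_0$, and use $W(2r_0)\leq J(h)/c_0$ and $h_-\leq Mh_-$.
\end{proof}

\section{Adversarial training reaches the Bayes error rate with any $\epsilon\geq2$}
\label{sec:sgd}

Training makes all of $h$ small.
To conclude from Proposition~\ref{prop:decay} that $h$ is positive, we need $|h|$ to stay far above the bound on $h_-$ at most points.
We show that the part of the initialization which training has not yet erased ensures this.

Let $h^k=h_{\theta^k}$ for $k\leq T$, and let $G=2\sup_{t\leq0}|\ell'(t)|$.
For the network, we take the width $m$ sufficiently large in terms of $d,\ell,p,\eta$ and $T$.
The next proposition describes (\ref{eq:sgd}) in function space.
Its proof is standard and is given in Appendix~\ref{app:kernel}.

\begin{prop}
\label{prop:kernel}
For each parametrization and all large $p$, there are a number $\alpha\in[1/p,1]$ and a Hilbert norm $\norm h^2=\sum_j\norm{h_j}_{L^2(\sigma)}^2/\nu_j$ on $\Hp$, where $h_j$ is the harmonic component of degree $j$, with the following properties.
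\begin{enumerate}
\item[(a)] $\norm h_\infty\leq2\norm h$.
For every fixed $B>0$ and large $p$, we have $\nu_j\geq p^{-C(B,d)}$ for $j\leq Bn$, and $\nu_j\leq p^{-B^2/5}$ for $j>Bn$.
\item[(b)] The initialization can be coupled with a centered Gaussian $g\in\Hp$, whose covariance lies between $\alpha^2I/3$ and $\alpha^2I$, so that the following holds with probability $1-o(1)$ over $(\theta^0,g)$.
We have $\norm{h^0-g}\leq\eta$ and, for all $k<T$,
\[
h^{k+1}=h^k-\eta(\xi^k+e^k),\qquad\norm{\xi^k}\leq G,\qquad\norm{e^k}\leq\eta,\qquad\E[\xi^k\mid\text{past}]\in\partial L(h^k).
\]
\end{enumerate}
\end{prop}

The next proposition says that a polynomial cannot be made tiny on a sizable set without moving far from $g$.

\begin{prop}
\label{prop:small}
For all $C_1>0$ and $\gamma\in(0,1)$ there is $A_1$ such that, for every random $h\in\Hp$, however it depends on $g$,
\[
\E\Big[\sigma\{|h|\leq p^{-A_1}\}\;\mathbf 1\big\{\norm{h-g}\leq C_1\alpha n^{(d-1)/2}\big\}\Big]\leq\gamma+o(1).
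\]
\end{prop}

\begin{proof}
Let $k=Bn$ for a large constant integer $B$ chosen below.
Choose $X\subset S$ with $D=|X|\asymp k^{d-1}$ such that the $2D$ points of $X\cup(-X)$ are pairwise at distance at least $C_2/k$.
At most $Ci^{d-1}$ of them lie within distance $iC_2/k$ of a given one.
If $C_2=C_2(d)$ is large, the decay of $F_k$ gives
\[
\sum_{x'\in X\cup(-X),\;x'\neq x}F_k(x,x')\leq\frac12\qquad(x\in X).
\]
Put $u_x=F_k(x,\cdot)-F_k(-x,\cdot)$, which lies in $\Hp$ for large $p$.
The matrix $(u_x(x'))_{x,x'\in X}$ is within $1/2$ of the identity in the $\ell_\infty$ operator norm.
So any values on $X$ of size at most $\tau$ are interpolated by a combination of the $u_x$ with coefficients of size at most $2\tau$.
By Proposition~\ref{prop:kernel}(a), this interpolant has Hilbert norm at most $p^{A_1-1}\tau$, for some $A_1=A_1(B,d)$.

For $I\subset X$, let $\Pi_I$ be the orthogonal projection whose kernel consists of the polynomials vanishing on $I$.
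It has rank $|I|$, and $\Pi_Ih$ is the polynomial of least norm that agrees with $h$ on $I$.
If $|h|\leq p^{-A_1}$ on $I$, then $\norm{\Pi_Ih}\leq1/p\leq\alpha$.
If also $\norm{h-g}\leq C_1\alpha n^{(d-1)/2}$ and $|I|=\lceil\gamma D\rceil$, then
\begin{align}
\norm{\Pi_Ig}^2\leq(C_1+1)^2\alpha^2n^{d-1}\leq\zeta\,\frac{\alpha^2}{3}\,|I|,\qquad\zeta=\frac{C(d)(C_1+1)^2}{\gamma B^{d-1}}. \label{eq:smallball}
\end{align}
The density of $\Pi_Ig$ is at most $(2\pi\alpha^2/3)^{-|I|/2}$, and a ball of radius $r$ in dimension $i$ has volume at most $(2\pi er^2/i)^{i/2}$.
So for fixed $I$, the event (\ref{eq:smallball}) has probability at most $(e\zeta)^{|I|/2}$.
Choose $B$ so large that this is at most $4^{-D}$.
There are at most $2^D$ sets $I$.
Outside an event of probability $2^{-D}$, every $h$ within the stated distance of $g$ therefore has $|h|\leq p^{-A_1}$ at no more than $\gamma D$ points of $X$.
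The same bound holds for each fixed rotation of $X$.
Averaging over rotations replaces the fraction of $X$ by $\sigma$.
\end{proof}

We can now prove the main result.
Call a quantity \emph{negligible} if it is $O(p^{-C})$ for every $C$.

\begin{theorem}
\label{thm:sgd}
There is $A=A(d)$ with the following property.
Let $2\leq\epsilon\leq p/\log^3p$, let the learning rate $\eta$ be negligible, and let $p^A\leq\eta T\leq p^{A'}$ for some constant $A'$.
Then for every distribution in the data model, for both the kernel machine and the sufficiently wide network, the last iterate of (\ref{eq:sgd}) satisfies
\[
L(h^T)\to0\ \text{ in probability},\qquad\text{and}\qquad\E\err(h^T)\to\err^*.
\]
For example, $\eta=p^{-\log\log p}$ uses $T=p^{O(\log\log p)}$ examples.
\end{theorem}

\begin{proof}
The function $L$ is convex, non-negative and $G$-Lipschitz for $\norm\cdot$.
Let $h(t)$ be its gradient flow started at $g$.
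We use the following standard facts \citep[Chapter III]{brezis}.
The flow satisfies $h'(t)=-\xi(t)$ for almost every $t$, where $\xi(t)$ is the element of least norm in $\partial L(h(t))$.
The norm $\norm{\xi(t)}$ is non-increasing, and $\frac{d}{dt}L(h(t))=-\norm{\xi(t)}^2$ almost everywhere.
Together with convexity, these give, for every $\tilde h\in\Hp$,
\begin{align}
t\norm{\xi(t)}^2\leq L(g),\qquad\norm{h(t)-\tilde h}^2+2tL(h(t))\leq\norm{g-\tilde h}^2+2tL(\tilde h). \label{eq:flow}
\end{align}
From now on $t=\eta T$, $h=h(t)$ and $\xi=\xi(t)$.

\emph{Step 1: the iterates follow the flow.}
Condition on $(\theta^0,g)$ in the event of Proposition~\ref{prop:kernel}(b), and let $D_k=h^k-h(k\eta)$.
For $s\in[k\eta,(k+1)\eta]$, monotonicity of $\partial L$ gives $\E\inp{h^k-h(s)}{\xi^k-\xi(s)}\geq0$.
As $\norm{h(s)-h(k\eta)}\leq G(s-k\eta)$, we get $\E\inp{D_k}{\xi^k-\xi(s)}\geq-2G^2(s-k\eta)$.
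Expanding the square in
\[
D_{k+1}+\eta e^k=D_k-\int_{k\eta}^{(k+1)\eta}\big(\xi^k-\xi(s)\big)\,ds
\]
now gives $\E\norm{D_{k+1}+\eta e^k}^2\leq\E\norm{D_k}^2+6G^2\eta^2$.
By Minkowski's inequality and induction,
\begin{align}
\big(\E\norm{h^T-h}^2\big)^{1/2}\leq G\sqrt{6\eta t}+\eta(1+t), \label{eq:track}
\end{align}
which is negligible.
We now drop the conditioning.

\emph{Step 2: the wrong sign has negligible amplitude.}
With probability $1-o(1)$ we have $\norm g^2\leq2N$.
On this event, (\ref{eq:flow}) with $\tilde h=0$ gives
\[
\norm\xi^2\leq G\sqrt{2N}/t,\qquad\beta J(h)\leq L(h)\leq N/t.
\]
With (\ref{eq:track}), this proves $L(h^T)\to0$ once $A\geq d$.
Let $u\in V$ with $\norm u_\infty\leq p^dJ(h)$.
Proposition~\ref{prop:kernel}(a) gives $\norm u\leq p^{C(d)}\norm u_\infty$, and convexity gives $L(h+u)-L(h)\geq-\norm\xi\norm u$.
By (\ref{eq:LJ}),
\[
J(h+u)-J(h)\geq-C\big(p^{C(d)}\norm\xi+p^dJ(h)\big)\norm u_\infty\geq-p^{-d}\norm u_\infty
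\]
for large $p$, provided that $A$ is large in terms of $d$.
So Proposition~\ref{prop:decay} applies with $\Gamma=0$.
Since $\kappa\geq\log^3p$, the quantity $1/\Delta=\sqrt\kappa/\log\kappa$ grows faster than $\log p$.
Hence, on this event, $\int_{B_{r_0}}h_-\,d\sigma$ is negligible for each good cap.

\emph{Step 3: the flow stays close to its initialization.}
Write $g=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the harmonics of degree at most $Bn$.
The addition formula for spherical harmonics gives $\norm\cdot_\infty\leq\sqrt N\norm\cdot_{L^2(\sigma)}$ on $\Hp$.
On the event $\norm g^2\leq2N$, it follows that
\[
L(g^{\rm hi})\leq C\norm{g^{\rm hi}}_\infty\leq CNp^{-B^2/10}.
\]
Choose the constant $B$ so that $2tL(g^{\rm hi})\leq p^{-2}\leq\alpha^2$.
The Gaussian $g^{\rm lo}$ lives in dimension $\asymp n^{d-1}$, so $\norm{g^{\rm lo}}^2\leq C\alpha^2n^{d-1}$ with probability $1-o(1)$.
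Then (\ref{eq:flow}) with $\tilde h=g^{\rm hi}$ gives
\[
\norm{h-g}\leq2\norm{g^{\rm lo}}+\alpha\leq C_1\alpha n^{(d-1)/2}.
\]

\emph{Step 4: the sign.}
Fix a good cap and $\gamma\in(0,1)$.
Let $\tau=p^{-A_1}$, with $A_1$ from Proposition~\ref{prop:small}.
By (\ref{eq:track}), $\norm{h^T-h}_\infty\leq\tau$ with probability $1-o(1)$.
In that case,
\[
\sigma\big(B_{r_0}\cap\{h^T\leq0\}\big)\leq\sigma\{|h|\leq\tau\}+\frac1\tau\int_{B_{r_0}}h_-\,d\sigma .
\]
The first term on the right has expectation at most $\gamma+o(1)$, by Step 3 and Proposition~\ref{prop:small}.
The second tends to zero in probability, by Step 2.
The left side is at most one and $\gamma$ is arbitrary, so its expectation tends to zero.
Proposition~\ref{prop:caps} completes the proof.
\end{proof}

\section{A typical near-minimizer is Bayes optimal if and only if $p/\epsilon\to\infty$}
\label{sec:volume}

The preference for the correct sign can be seen without running any algorithm.
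We first illustrate this in the original one-dimensional model.

\begin{example}
Let $f_\theta(x)=\theta x$ with the linear loss, and let $0<\mu=\E[yx]<\epsilon$.
The robust loss $\epsilon|\theta|-\mu\theta$ is at most $\tau$ on the interval $[-\tau/(\epsilon+\mu),\,\tau/(\epsilon-\mu)]$.
The positive fraction of this interval is $(\epsilon+\mu)/(2\epsilon)$, for every $\tau$.
At $\epsilon=3\mu/2$ it equals $5/6$, which is the fraction of positive iterates in Example~1 of \citet{hayes}.
\end{example}

Accordingly, we average the clean error over near-minimizers, using Lebesgue measure on $\Hp$:
\[
\overline{\err}_p=\lim_{\tau\downarrow0}\ \frac1{\vol\{L\leq\tau\}}\int_{\{L\leq\tau\}}\err(h)\,dh .
\]
As $\tau\downarrow0$, the function $L(\tau h)/\tau$ decreases to $\beta J(h)$.
The sets $\tau^{-1}\{L\leq\tau\}$ therefore increase to $\{\beta J\leq1\}$, up to a null set.
Since $\err$ is invariant under positive scaling, the limit exists and equals the average error over the convex body $Q=\{J\leq1\}$.

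\begin{theorem}
\label{thm:vol}
Let $\epsilon=\epsilon_p\geq2$, and fix a distribution in the data model.
\begin{enumerate}
\item[(a)] If $p/\epsilon\to\infty$, then $\overline{\err}_p\to\err^*$.
\item[(b)] Suppose that $q\neq\check q$ almost everywhere.
Along any sequence $p\to\infty$ on which $p/\epsilon$ is bounded, $\liminf\overline{\err}_p>\err^*$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Draw $h$ from the density proportional to $e^{-J}$.
By homogeneity, its direction has the same law as that of a uniform point of $Q$, and $\E J(h)=N$.

Let $\Gamma=J(h)-\min_{u\in V}J(h+u)$.
Condition on the component $h^\perp$ of $h$ in a fixed complement of $V$.
The remaining component $u$ has density proportional to $e^{-\varphi(u)}$, where $\varphi(u)=J(h^\perp+u)$ is convex with a minimizer $u^*$.
Convexity and integration by parts give
\[
\E[\Gamma\mid h^\perp]\leq\E\big[\inp{\nabla\varphi(u)}{u-u^*}\mid h^\perp\big]=\dim V\leq Cn^{d-1}=o(N).
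\]
By Proposition~\ref{prop:decay}, $\E\int_{B_{r_0}}h_-\,d\sigma=o(N)$ for each good cap.

We next show that $|h|$ is rarely much smaller than $N$.
Let $k=\lfloor p/(d+1)\rfloor$ and $u_v=F_k(v,\cdot)-F_k(-v,\cdot)\in\Hp$.
Then $u_v(v)\geq1/2$, and (\ref{eq:moments}) gives $\int|u_v(x)|\,d\sigma(v)\leq C/N$ for every $x$.
Let $\chi$ denote truncation to $[-\tau,\tau]$.
Integration by parts in the direction $u_v$ gives
\[
u_v(v)\,P(|h(v)|\leq\tau)=\E\big[\chi(h(v))\,\partial_{u_v}J(h)\big]\leq\tau\,\E|\partial_{u_v}J(h)|.
\]
Since $J$ is $1$-Lipschitz for $\norm\cdot_\infty$, its derivative exists almost everywhere.
By the Hahn--Banach theorem, this derivative is integration against a signed measure on $S$ of total variation at most one.
Thus $\int|\partial_{u_v}J(h)|\,d\sigma(v)\leq C/N$, and so $\E\,\sigma\{|h|\leq\tau\}\leq C\tau/N$.
Taking $\tau=\gamma N$ for any fixed $\gamma>0$,
\[
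\E\,\sigma\big(B_{r_0}\cap\{h\leq0\}\big)\leq C\gamma+\frac1{\gamma N}\,\E\int_{B_{r_0}}h_-\,d\sigma=C\gamma+o(1).
\]
Now apply Proposition~\ref{prop:caps}.
\end{proof}

\begin{proof}[Proof of (b)]
Since $\kappa$ is bounded, $\omega\geq\omega_0$ for a constant $\omega_0\in(0,1)$.
For every $h\in\Hp$ and $x\in S$, oddness gives
\begin{align}
\omega_0\norm h_\infty\leq Mh_-(x)\leq\norm h_\infty . \label{eq:flat}
\end{align}
Put $t=\omega_0^2/2$, $\zeta=t\omega_0/10$ and $\Lambda=(1+t)/(1+t/2)>1$.
Let $X$ be a $(\zeta/p)$-net of $S$ with $|X|\leq CN$.
On a great circle, any $u\in\Hp$ is a trigonometric polynomial of degree at most $p$.
By Bernstein's inequality it is $p\norm u_\infty$-Lipschitz.
Also $|\omega'|\leq2\kappa\leq p$.
Hence
\begin{align}
Mu_-(x)\leq\max_{v\in X}\omega(x,v)u_-(v)+2\zeta\norm u_\infty. \label{eq:net}
\end{align}

Let $s=\sign(q-\check q)$, and call $v\in X$ a \emph{mistake} of $h$ if $s(v)h(v)<0$.
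Let $E$ be the set of $h$ that satisfy $1/2\leq J(h)\leq1$ and have at most $\gamma|X|$ mistakes.
By (\ref{eq:flat}), $1/2\leq\norm h_\infty\leq1/\omega_0$ on $E$.
Partition $E$ into cells according to the set of mistakes and the integers $\lfloor h(v)/\zeta\rfloor$ at those mistakes.
For a small enough constant $\gamma>0$, the number of cells is at most
\[
\sum_{i\leq\gamma|X|}\binom{|X|}{i}\Big(\frac2{\omega_0\zeta}+2\Big)^i\leq\Lambda^{N/2}.
\]

We show that each cell $Z$ is small.
Take $h,\tilde h\in Z$ and let $u=h-t\tilde h$.
For $v\in X$ there are three cases.
\begin{itemize}
\item If $v$ is a mistake, then $|u(v)-(1-t)h(v)|\leq\zeta$, so $u_-(v)\leq h_-(v)+\zeta$.
\item If $v$ is not a mistake and $s(v)=-1$, then $\tilde h(v)\leq0$, so $u_-(v)\leq h_-(v)$.
\item If $v$ is not a mistake and $s(v)=1$, then $h(v)\geq0$, so $u_-(v)\leq t/\omega_0=\omega_0/2\leq\min_xMh_-(x)$.
\end{itemize}
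As $\norm u_\infty\leq2/\omega_0$, (\ref{eq:net}) gives $Mu_-\leq Mh_-+5\zeta/\omega_0$, and thus $J(u)\leq1+t/2$.
In other words, the Minkowski sum $Z+(-tZ)$ lies in $(1+t/2)Q$.
By the Brunn--Minkowski inequality this sum has volume at least $(1+t)^N\vol Z$.
So $\vol Z\leq\Lambda^{-N}\vol Q$.

Summing over cells, a uniform $h\in Q$ has at most $\gamma|X|$ mistakes with probability at most $2^{-N}+\Lambda^{-N/2}=o(1)$.
This holds for every fixed rotation of $X$, so $\E\,\sigma\{sh<0\}\geq\gamma-o(1)$.
Choose $c>0$ with $\sigma\{|q-\check q|<c\}\leq\gamma/2$.
By (\ref{eq:excess}) and oddness,
\[
\overline{\err}_p-\err^*=\frac12\,\E\int_{\{sh<0\}}|q-\check q|\,d\sigma\geq\frac{c\gamma}4-o(1).\qedhere
\]
\end{proof}

\section{Conclusion}

Learning against an arbitrarily strong adversary is not confined to linear classifiers or to Gaussian data.
For homogeneous classifiers whose degree outgrows the budget, adversarial training shrinks the score towards zero, but it removes the wrong sign long before it removes the right one.
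The surviving sign is the Bayes rule, for a nonparametric family of noisy problems.
The same holds for typical near-minimizers of the loss, with threshold $p/\epsilon\to\infty$.

These results have limits.
They are asymptotic in fixed dimension, assume exact inner maximization, and give no robustness.
The necessity of $p/\epsilon\to\infty$ is proved for uniform near-minimizers, and not for gradient descent.
The proofs use normalized inputs and Euclidean perturbations, so they do not cover the $\ell_\infty$ ResNet experiment of \citet{hayes}.
It also matters that attacked inputs may leave the data domain, as they do in his Gaussian analysis.
If they are confined to a domain of diameter at most $\epsilon$, then all inputs have the same perturbation set, and an exact adversary need reveal nothing about the input.

\appendix

\section{Both parametrizations follow a kernel subgradient method}
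\label{app:kernel}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By the Funk--Hecke formula \citep[see][]{smola}, the integral operator on $L^2(\sigma)$ with kernel $\inp xv^p$ acts on harmonics of odd degree $j\leq p$ by the eigenvalue
\[
\lambda_j=\frac{\Gamma(d/2)\,p!}{2^p\,\big(\frac{p-j}2\big)!\;\Gamma\big(\frac{p+j+d}2\big)},\qquad\text{so that}\qquad\frac{\lambda_{j+2}}{\lambda_j}=\frac{p-j}{p+j+d}.
\]
Here $\Gamma$ is the gamma function.
The ratio is at most $e^{-j/p}$, and it is at least $e^{-2(2j+d)/p}$ if $j\leq p/2$.
Also $\lambda_1=\int\inp xv^{p+1}d\sigma(v)$ lies between $cp^{-(d-1)/2}$ and $1$.
Therefore
\begin{align}
\lambda_j\leq e^{-(j-1)^2/(4p)}\quad(j\leq p),\qquad\lambda_j\geq cp^{-(d-1)/2}e^{-j(2j+d)/p}\quad(j\leq p/2). \label{eq:eig}
\end{align}

For the kernel machine, take $K(x,v)=\inp xv^p$, $\nu_j=\lambda_j$ and $\alpha=1$.
For the network, take $\alpha=1/p$ and the expected tangent kernel at initialization,
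\[
K(x,v)=\frac1{p^2}\int\Big(\inp wx^p\inp wv^p+\big\langle\nabla_w\inp wx^p,\nabla_w\inp wv^p\big\rangle\Big)\,d\sigma(w).
\]
Expand $\inp wx^p$ in harmonics, and split $\nabla_w$ into its radial and tangential parts.
The radial derivative multiplies by $p$, and the spherical Laplacian has eigenvalue $-j(j+d-2)$ in degree $j$.
So for $p\geq d$ the eigenvalues of $K$ are
\[
\nu_j=\lambda_j^2\,\frac{1+p^2+j(j+d-2)}{p^2}\in[\lambda_j^2,\,3\lambda_j^2].
\]
In both cases $K$ is the reproducing kernel of $\norm\cdot$ and $\nu_j\leq3\lambda_j$.
Hence $K(x,x)\leq3$ for $|x|\leq1$.
Together with (\ref{eq:eig}), this proves (a).

For (b), let $\tilde x^k=(x^k+\delta^k)/(1+\epsilon)$, which lies in the unit ball, and put
\[
\xi^k=\ell'\big(y^kh^k(\tilde x^k)\big)\,y^k\,K(\cdot,\tilde x^k).
\]
Then $\norm{\xi^k}\leq G$.
Since $\delta^k$ is a maximizer, $\xi^k$ is a subgradient at $h^k$ of the robust loss of the $k$th example.
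Its conditional expectation therefore lies in $\partial L(h^k)$.
For the kernel machine, $h^0$ is Gaussian with covariance kernel $K$, so it is standard Gaussian for $\norm\cdot$.
The update is exactly $h^{k+1}=h^k-\eta\xi^k$, so we may take $g=h^0$ and $e^k=0$.

For the network, fix $p,\eta,T$ and let $m\to\infty$.
By the central limit theorem in the finite-dimensional space $\Hp$, $h^0$ converges in law to a centered Gaussian $g$ whose covariance kernel has eigenvalues $\lambda_j^2/p^2$.
With respect to $\norm\cdot$, its covariance has eigenvalues $\lambda_j^2/(p^2\nu_j)\in[\alpha^2/3,\alpha^2]$.
We can couple the two so that $\norm{h^0-g}\to0$ in probability.

While $|a_i|,|w_i|\leq2$, one step moves each neuron's parameters by $O(m^{-1/2})$, whatever the example and the perturbation.
For large $m$, every neuron thus stays within $O(m^{-1/2})$ of its initial value for all $T$ steps.
The second-order Taylor remainder in $h^{k+1}-h^k$ is a sum of $m$ terms of size $O(m^{-3/2})$.
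The first-order term is $-\eta\xi^k$, with $K$ replaced by the current tangent kernel.
That kernel is within $O(m^{-1/2})$ of its initial value, which tends to $K$ in probability by the law of large numbers.
These kernels lie in a fixed finite-dimensional space, so the convergence is uniform on the unit ball.
Hence $\max_{k<T}\norm{e^k}$ is bounded by a function of $\theta^0$ that tends to zero in probability.
For all sufficiently large $m$, this bound and $\norm{h^0-g}$ are both at most $\eta$ with probability at least $1-1/p$.
\end{proof}

\end{document}
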